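\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{{\sc Sampling decomposable graphs using\\ a rapidly mixing Markov chain}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Green and Thomas gave sufficient conditions for a graph to remain decomposable when two complete sets of vertices are completely connected or disconnected, and built an ergodic sampler from these moves. We strengthen both results. First, we give necessary and sufficient conditions for sets that need not be complete. Second, we use the additional moves to construct a sampler for any positive distribution on decomposable graphs, with proposals computable in polynomial time. For the uniform distribution on $n$ vertices, its relaxation time has exact order $n$, and it mixes in $O(n^3)$ steps from every starting graph. Any sampler confined to moves between complete sets needs exponentially many steps for the same target. For structurally Markov laws, we also give an exact Gibbs update of all the edges at a vertex, whose cost is linear in $n$ when cliques have bounded size.

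\vspace{5mm}
\noindent{\small{\em Some key words:} chordal graph, graphical model, junction tree, Markov chain Monte Carlo, mixing time, split graph.}
\end{abstract}

\section{Decomposable graphs and their samplers}
\subsection{Introduction}

Bayesian inference about a decomposable conditional independence graph is usually carried out by a Markov chain that modifies the graph a little at a time. Two questions then arise: which modifications keep the graph decomposable, and how quickly does the chain converge?

For a single edge, the first question was answered by Frydenberg and Lauritzen (1989) and Giudici and Green (1999). Green and Thomas (2013) considered inserting or removing all edges between two complete sets $X$ and $Y$. Their Propositions 1 and 2 give sufficient conditions for this to be allowable, and they proved that the resulting junction tree sampler is ergodic. Elmasri (2022) stated necessary and sufficient conditions, still for complete $X$ and $Y$, in terms of the existence of a suitable junction tree and an ordered partition of one of the sets. On the second question, we know of no earlier polynomial bound for a chain of local moves on the set of all decomposable graphs, even when the target is uniform.

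In this paper we drop the assumption that $X$ and $Y$ are complete, and characterise the allowable connections and disconnections by conditions that involve no search over junction trees. We then show that the extra generality changes the rate of convergence. For the uniform target, every chain restricted to complete $X$ and $Y$ mixes exponentially slowly, whatever its proposal probabilities. Taking $X$ to be a single vertex and allowing $Y$ to be incomplete, we obtain a chain whose relaxation time is linear in the number of vertices. This is Theorem \ref{th:fast}, our main result.

\subsection{Preliminaries}

Let $\D$ be the set of decomposable graphs on $V=\{1,\ldots,n\}$, that is, graphs with no chordless cycle of length four or more. We write $N_G(v)$ for the set of neighbours of $v$, $G[A]$ for the subgraph induced by $A$, and $G-A$ for $G[V\setminus A]$. The empty set counts as complete, and a clique is a maximal complete set. A vertex is simplicial if its neighbours form a complete set. A graph is split if its vertices can be partitioned into a complete set and an independent set.

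We use the following standard facts; see Lauritzen (1996). Induced subgraphs of decomposable graphs are decomposable. A decomposable graph that is not complete has two non-adjacent simplicial vertices. The vertices of a decomposable graph have a perfect ordering, in which the earlier neighbours of each vertex form a complete set. There are at most $n$ cliques, and they can be ordered so that each contains a vertex in no earlier clique. They also form the nodes of a junction tree, in which the nodes containing any given complete set form a subtree. The separator of a link is the intersection, possibly empty, of its two nodes.

The relaxation time of a reversible chain is $1/(1-\lambda)$, where $\lambda$ is its second largest eigenvalue. The mixing time is the number of steps needed to come within total variation distance $1/4$ of the invariant distribution from every initial state.

\section{Perturbations that maintain decomposability}

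\subsection{Perturbations at one vertex}

A set $N$ of vertices is \emph{convex} if it contains every chordless path whose ends lie in $N$ (Farber and Jamison, 1986). For a graph $H$, let $H^N$ be the graph formed by adding a new vertex $v$ whose set of neighbours is $N$.

\begin{lemma}\label{lem:convex}
Let $H$ be decomposable, and let $J$ be any junction tree of $H$. The following are equivalent:
\begin{enumerate}
\item[(i)] $H^N$ is decomposable;
\item[(ii)] $N$ is convex in $H$;
\item[(iii)] for each component of $H-N$, its neighbours in $N$ form a complete set;
\item[(iv)] when the links of $J$ with separators contained in $N$ are deleted, the vertices of $N$ occurring in each remaining subtree form a complete set.
\end{enumerate}
\end{lemma}

The equivalence of the first three conditions is essentially classical. It goes back to Lekkerkerker and Boland (1962), and Berry et al.\ (2006) give a related criterion using minimal separators. Condition (iii) is the collapsibility condition of Asmussen and Edwards (1983). We use (iv) for computation.

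\subsection{Perturbations between arbitrary sets}

Throughout this subsection $G$ is decomposable, and $X$ and $Y$ are disjoint non-empty subsets of $V$.

\begin{proposition}\label{Cprop}
Let $G'$ be formed from $G$ by inserting every missing edge between $X$ and $Y$.
\begin{enumerate}
\item[(a)] If neither $X$ nor $Y$ is complete, then $G'$ is not decomposable.
\item[(b)] If $X$ is complete, then $G'$ is decomposable if and only if $Y\cup\{N_G(x)\setminus X\}$ is convex in $G-X$ for every $x\in X$.
\end{enumerate}
\end{proposition}

By (a), if all edges between $X$ and $Y$ are present in $G$, then one of the two sets is complete. So there is no loss of generality in the next statement.

\begin{proposition}\label{Dprop}
Suppose all edges between $X$ and $Y$ are present in $G$, and $X$ is complete. Let $G'$ be formed by removing these edges. For each component $Y_j$ of $G[Y]$, let $Z_j$ be the set of vertices outside $X\cup Y$ having a neighbour in $X$ and a neighbour in $Y_j$.

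Then $G'$ is decomposable if and only if every $Z_j$ is complete.
\end{proposition}

The proofs are in Appendix 1, where we also recover Proposition 1 of Green and Thomas (2013). Their disconnect move requires that only one clique meet both $X$ and $Y$. In that case $Z_1$ lies in this clique, so Proposition \ref{Dprop} applies with no further conditions.

That requirement is explicit in their algorithm, and should also be read into part (a) of their Proposition 2. For example, let $X=\{x,x'\}$ and $Y=\{y\}$, with cliques $\{x,x',y,z\}$, $\{x,y,a\}$ and $\{x',y,b\}$. Only one clique contains $X\cup Y$, but $Z_1=\{z,a,b\}$ is not complete.

\section{The vertex samplers}

Let $\pi$ be a positive distribution on $\D$. Each of our two samplers picks $v\in V$ uniformly at random, forms $H=G-v$, and replaces $N_G(v)$ by a convex set of $H$. By Lemma \ref{lem:convex}, no proposal is ever lost through a failure of decomposability.

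\subsection{Gibbs move}

The \emph{Gibbs vertex sampler} draws the new set $N$ from all convex sets of $H$, with probability proportional to $\pi(H^N)$. There can be exponentially many of these even when $H$ is a tree. However, suppose that $\pi$ is structurally Markov (Byrne and Dawid, 2015), so that
\begin{equation}\label{eq:sm}
\pi(G)\propto \frac{\prod_{C}\phi(C)}{\prod_{S}\phi(S)}
\end{equation}
for some positive set function $\phi$, the products being over cliques and separators. This class contains the priors $\pi(G)\propto\exp(-\alpha|E|)$, where $|E|$ is the number of edges, and their posteriors under the usual conjugate Gaussian and multinomial models.

\begin{proposition}\label{Gprop}
For a law of the form \eqref{eq:sm}, the Gibbs move can be performed exactly from any junction tree of $H$, using $O(n2^{\omega})$ arithmetic operations and evaluations of $\phi$, where $\omega$ is the size of the largest clique of $H$.
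\end{proposition}

The algorithm is given in Appendix 2.

\subsection{Metropolis--Hastings move}\label{sec:mh}

Our second move remains affordable when cliques are large. Let $2^{m(H)}$ be the number of complete sets of $H$, and $s(H)$ the number of simplicial vertices. For a complete set $D$, let $R(D)$ be the set of vertices of $H$ outside $D$ all of whose neighbours lie in $D$. To choose a subset \emph{by size} means to choose its size uniformly, including zero, and then to choose uniformly among the subsets of that size; Green and Thomas use the same device.

A set $N$ is proposed by one of the following rules, each used with probability $1/3$.
\begin{enumerate}
\item[(a)] Choose a clique $C$ of $H$ with probability proportional to $2^{|C|}$, and let $N$ be a uniformly random subset of $C$.
\item[(b)] Let $N$ consist of all the non-simplicial vertices of $H$ and a uniformly random subset of the simplicial ones.
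\item[(c)] Choose $C$ as in (a). Choose $D\subseteq C$ and then $L\subseteq R(D)$, both by size, and let $N=D\cup L$.
\end{enumerate}
These sets are convex. In (b), no interior vertex of a chordless path is simplicial. In (a) and (c), the vertices of $N$ with a neighbour outside $N$ all lie in $C$, so Lemma \ref{lem:convex}(iii) holds.

Let $q_H(N)$ be the overall probability of proposing $N$. The \emph{Metropolis vertex sampler} accepts a proposed change from $N$ to $N'$ with probability
\[
\min\left\{1,\frac{\pi(H^{N'})\,q_H(N)}{\pi(H^{N})\,q_H(N')}\right\}.
\]

Both drawing from $q_H$ and evaluating it take time polynomial in $n$. Only the sum over $D$ arising from (c) needs comment. Since $R(D)$ is independent, $D$ must be a clique of $H[N]$ with at most one vertex removed, which leaves at most $n^2$ candidates.

Order the cliques of $H$ so that each has a vertex in no earlier one. Then at least half of the subsets of each clique lie in no earlier clique, and so
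\begin{equation}\label{eq:qa}
\sum_C2^{|C|}\le 2^{m(H)+1},\qquad q_H(N)\ge \tfrac16\,2^{-m(H)}\quad\text{for every complete }N.
\end{equation}

\subsection{Reversibility and ergodicity}

Both moves leave $H$ unchanged, and satisfy detailed balance with respect to $\pi$ by construction. A decomposable graph with an edge has a simplicial vertex that is not isolated, and either move isolates it with positive probability. Thus every graph communicates with the graph having no edges, at which the holding probability is positive. Both samplers are therefore ergodic for every positive $\pi$.

If a junction tree is wanted as the state variable, each step can be followed by a uniform draw from the $\mu(G)$ junction trees of the current graph (Thomas and Green, 2009). The resulting chain has the invariant distribution $\pi(G)/\mu(G)$ used by Green and Thomas, and the same non-zero eigenvalues as the chain on graphs.

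\section{Performance of the samplers}

We now take $\pi$ to be uniform on $\D$. Green and Thomas use this distribution both as a test case and as a prior.

\subsection{Rapid mixing of the vertex samplers}

\begin{theorem}\label{th:fast}
Let $\pi$ be uniform on $\D$. For all sufficiently large $n$, the Metropolis and Gibbs vertex samplers each have relaxation time between $n/2$ and $1000n$, and mixing time at most $1000n^3$.
\end{theorem}

The order $n$ cannot be improved by any sampler that updates the edges at one uniformly chosen vertex, since a given edge is then considered only once in $n/2$ steps on average.

The proof is in Appendix 3. Almost all decomposable graphs are split (Bender et al., 1985), and convergence among split graphs is fairly easy to analyse. The difficulty is to exclude traps among the remaining graphs. We show that every decomposable graph, unless it is split in a robust sense, has a vertex whose neighbourhood belongs to a small family of sets, from which the sampler moves readily into a much larger family.

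\subsection{Slow mixing under moves between complete sets}

Call a step \emph{clique-bounded} if one of the two graphs involved contains the other, and the edges in which they differ all lie within a set that is complete in the larger graph. Connecting or disconnecting two complete sets is clique-bounded. So is replacing a junction tree by an equivalent one.

\begin{theorem}\label{th:slow}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Consider a finite Markov chain whose state determines a graph in $\D$, and whose invariant distribution makes that graph uniform. If all its steps are clique-bounded, its mixing time is at least $e^{cn}$. If it is also reversible, the same bound holds for its relaxation time.
\end{theorem}

The proof is in Appendix 4. The theorem applies to the Giudici--Green sampler and to both junction tree samplers of Green and Thomas, with or without randomization of the tree. It also applies to any sampler that performs the perturbations of Elmasri (2022) one at a time. Thus sharper conditions for complete $X$ and $Y$ could not by themselves have given rapid mixing.

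\section{Discussion}

\subsection{Other work on sampling decomposable graphs}

Olsson et al.\ (2022) add and remove whole vertices in junction trees, within a sequential Monte Carlo scheme. Theirs is the closest precedent we know for our moves. Thomas (2023) expresses the single-edge conditions through common neighbours, and Proposition \ref{Dprop} extends his form of the condition for disconnection. He also asks whether proposals can be limited to legal moves, and whether other perturbations improve mixing.

Kijima et al.\ (2010) showed that single-edge moves can mix exponentially slowly when certain edges are required or forbidden. Sun and Bez\'akov\'a (2020) proposed ergodic chains for uniform sampling of connected decomposable graphs, and proved rapid mixing in the case of trees. H\'ebert-Johnson et al.\ (2023) gave an exact polynomial-time uniform sampler by dynamic programming, and suggested Markov chain methods as a subject for further work. Uniform sampling was therefore already known to be tractable. What Theorem \ref{th:fast} adds is an optimal relaxation time for a local sampler that can be applied unchanged to any target.

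\subsection{Limitations}

Propositions \ref{Cprop}--\ref{Gprop} and the ergodicity of the samplers hold for every $n$, and for general targets as stated. The rates are proved only for the uniform target, and we make no claim about rates for sparse priors or posteriors. The value of $n$ beyond which our proof gives the constant $1000$ is very large, and we do not expect the bound $O(n^3)$ on the mixing time to be sharp. We have not compared the samplers numerically.

\section*{Appendices}

\subsection*{Appendix 1: Proofs of the decomposability criteria}

Here a chordless cycle always has length at least four.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Each of (i), (ii) and (iii) fails exactly when $H$ has a chordless path joining two non-adjacent vertices of $N$, with its interior outside $N$.

For (iv), the nodes containing a given vertex outside $N$ all stay in one subtree. Two vertices outside $N$ occur in the same subtree exactly when they lie in the same component of $H-N$. A subtree with no vertex outside $N$ is a single node, for which the condition is automatic. In any other subtree every node contains a vertex outside $N$, so the vertices of $N$ occurring there are precisely the neighbours of the corresponding component. Hence (iv) is equivalent to (iii).
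\end{proof}

\begin{proof}[Proof of Proposition \ref{Cprop}]
In case (a), two non-adjacent vertices of $X$ and two of $Y$ form a chordless cycle in $G'$.

In case (b), Lemma \ref{lem:convex} shows that the condition holds exactly when $G'[(V\setminus X)\cup\{x\}]$ is decomposable for every $x\in X$. This is clearly necessary. Conversely, a chordless cycle in $G'$ must use a new edge $xy$, with $x\in X$ and $y\in Y$. It contains no other vertex of $X$, since that vertex would form a triangle with $x$ and $y$. So it lies in $G'[(V\setminus X)\cup\{x\}]$.
\end{proof}

To recover the result of Green and Thomas, suppose that no edge joins $X$ to $Y$, and that they lie in adjacent nodes of a junction tree, with separator $S$. Then $S$ is disjoint from $X\cup Y$. For $x\in X$, the set $N_0=N_G(x)\setminus X$ contains $S$ and is convex in $G-X$. A chordless path in $G-X$ from $y\in Y$ to $N_0$ must meet $S$. It does so at its second vertex, because $y$ is adjacent to all of $S$, and it then stays in $N_0$. Since $Y$ is complete, $Y\cup N_0$ is convex.

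\begin{proof}[Proof of Proposition \ref{Dprop}]
Suppose $a,b\in Z_j$ are not adjacent. Join them by a shortest path with interior in $X$, and by a shortest path with interior in $Y_j$. Together these form a chordless cycle in $G'$.

Conversely, let $\Gamma$ be a chordless cycle in $G'$. It has a chord in $G$, so it meets both $X$ and $Y$. As $X$ is complete, $\Gamma$ meets $X$ in one vertex or in two consecutive vertices. The rest of $\Gamma$ is a path $u_1,\ldots,u_r$ that is chordless in $G$, with $u_1,u_r\notin Y$. Let $x\in X$ be the vertex preceding $u_1$ on $\Gamma$, and let $u_i$ be the first vertex in $Y$. The cycle $x,u_1,\ldots,u_i$ has no chord in $G$, so $i=2$. In the same way $u_{r-1}\in Y$.

The path $u_2,\ldots,u_{r-1}$ has both ends in $N_G(x)$, which is convex in $G-x$. So all its vertices are adjacent to $x$ in $G$. None is adjacent to $x$ in $G'$, and hence they all lie in $Y$, in a single component $Y_j$. Then $u_1$ and $u_r$ are non-adjacent members of $Z_j$.
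\end{proof}

\subsection*{Appendix 2: Computing the Gibbs move}

\begin{proof}[Proof of Proposition \ref{Gprop}]
Following Byrne and Dawid (2015), use M\"obius inversion to write $\log\phi(A)=\sum_{B\subseteq A}\psi(B)$. In a junction tree, the number of nodes containing a complete set exceeds the number of separators containing it by one. Hence $\log\pi(G)$ is, up to a constant, the sum of $\psi(B)$ over the complete sets $B$ of $G$.

For $G=H^N$, the terms depending on $N$ are $\psi(B\cup\{v\})$ for the complete sets $B\subseteq N$ of $H$. Put $\rho(A)=\phi(A\cup\{v\})/\phi(A)$. The same count, in the given junction tree $J$ of $H$, shows that for convex $N$,
\begin{equation}\label{eq:cond}
\pi(H^N)\propto\frac{\prod_C\rho(N\cap C)}{\prod_S\rho(N\cap S)}.
\end{equation}

We next express convexity by local constraints. Root $J$, and let $S_C$ be the separator above the node $C$, with $S_C=\emptyset$ at the root. Call a link open if its separator is not contained in $N$. Let $U_C$ be the set of vertices of $N$ occurring in $C$ or in nodes reached from $C$ by descending open links. By Lemma \ref{lem:convex}(iv), $N$ is convex exactly when every $U_C$ is complete.

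Say that $C$ is \emph{flagged} if $S_C\not\subseteq N$ and $U_C\not\subseteq S_C$. Then $U_C$ is the union of $N\cap C$ and the sets $U_{C'}$ for the flagged children $C'$ of $C$. A flagged child $C'$ contributes a vertex that occurs only at or below $C'$. This vertex is adjacent neither to the corresponding vertex of another flagged child, nor to any vertex of $C\setminus S_{C'}$. So convexity implies that
\begin{quote}
every node $C$ has at most one flagged child, and if it has one, $C'$, then $N\cap C\subseteq S_{C'}$.
\end{quote}
Conversely, under this condition each $U_C$ equals either $N\cap C$ or $U_{C'}$ for a child $C'$, and so is complete by induction. Also, $C$ is flagged exactly when $S_C\not\subseteq N$ and either $N\cap C\not\subseteq S_C$ or $C$ has a flagged child.

We can now sum \eqref{eq:cond} from the leaves upwards. Let $C$ have children $C_1,\ldots,C_d$, with separators $S_i$ and messages $M_i$. For $A\subseteq C$, put
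\[
W_0(A)=\rho(A)\prod_i M_i(A\cap S_i,0),\qquad
W_1(A)=\rho(A)\sum_{i:A\subseteq S_i}M_i(A,1)\prod_{l\ne i}M_l(A\cap S_l,0).
\]
These are the weights of the branch at $C$ when $N\cap C=A$ and no child, or one child, is flagged. The message $M_C(B,e)$, for $B\subseteq S_C$ and $e\in\{0,1\}$, is formed as follows. Each pair $(A,j)$ with $A\cap S_C=B$ contributes $W_j(A)/\rho(B)$. The contribution goes to $e=1$ if $B\ne S_C$ and either $A\ne B$ or $j=1$, and to $e=0$ otherwise.

At the root, $M_C(\emptyset,0)$ is $\rho(\emptyset)^{-1}$ times the total weight of the convex sets. Working downwards, and choosing a term of each sum with probability proportional to its value, gives an exact draw of $N$. By accumulating over the children, both $W_0(A)$ and $W_1(A)$ are found in $O(1+d)$ operations. The total cost is therefore $O(n2^\omega)$.
\end{proof}

\subsection*{Appendix 3: Proof of rapid mixing}

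Throughout, $\pi$ is uniform, $n$ is sufficiently large, and error terms are uniform over graphs and functions. Inner products and norms use counting measure. Let $P$ be the transition matrix of the Metropolis vertex sampler. Given $v$ and $H$, it moves from $N$ to $N'\neq N$ with probability $\min\{q_H(N),q_H(N')\}$, so
\begin{equation}\label{eq:dir}
n\ip{f}{(1-P)f}=\frac12\sum_{v}\sum_H\sum_{N,N'}\min\{q_H(N),q_H(N')\}\{f(H^N)-f(H^{N'})\}^2 .
\end{equation}

For $t\ge2$, call a graph \emph{$t$-split} if it has a partition into a non-empty complete set $K$ and a non-empty independent set $I$ such that every vertex has at least $t$ witnesses. Here a witness for a vertex of $K$ is a neighbour in $I$, and a witness for a vertex of $I$ is a non-neighbour in $K$. In such a graph $I$ is the set of simplicial vertices and $K$ is a clique, so there is no other partition into a complete and an independent set. Call $G\in\D$ \emph{good} if it is $(n/25)$-split.

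We combine an inequality outside the good set with a spectral bound near it. This general strategy is familiar from Lyapunov-function proofs of Poincar\'e inequalities, as in Bakry et al.\ (2008).

\subsubsection*{Graphs that are not good}

Let $H$ be decomposable on $n-1$ vertices, with $m=m(H)$ and $s=s(H)$. Then $m\ge\log_2n$, and every complete set has at most $m$ vertices. Call a vertex of $H$ \emph{light} if it is simplicial or adjacent to a simplicial vertex, and lies in at most $2^m/m^5$ complete sets. Call a convex set $N$ \emph{exceptional} for $H$ if one of the following holds:
\begin{enumerate}
\item[(E1)] $q_H(N)\ge2^{-0.9m}$;
\item[(E2)] $N$ is complete and $s>1.2m$;
\item[(E3)] $N$ is complete and contains a light vertex.
\end{enumerate}

\begin{lemma}\label{lem:structure}
If $G\in\D$ is not good, then $N_G(v)$ is exceptional for $G-v$ for some $v\in V$.
\end{lemma}

\begin{proof}
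Suppose that no $N_G(v)$ is exceptional. In this proof put $m=m(G)$, so that $m-1\le m(G-v)\le m$ for all $v$. Let $I$ be the set of simplicial vertices of $G$, let $s=|I|$, and let $K=V\setminus I$. For $u\in I$, condition (E2) fails, and the other vertices of $I$ are simplicial in $G-u$. Hence
\begin{equation}\label{eq:s}
s\le1.2m+1 .
\end{equation}

Let $\eta$ be the binary entropy function. We use the bound $\binom aj\le2^{b\eta(\theta)}$, valid for $a\le b$, $j\le\theta b$ and $0<\theta\le1/2$, and the fact that $\eta(0.1)<0.47$.

Suppose that $N_G(v)=D\cup L$, where $D$ is complete, $|D|\ge(1-\theta)m$, and $L\subseteq R(D)$, with $R(D)$ computed in $H=G-v$. As $D\cup\{v\}$ is complete in $G$, we have $R(D)\subseteq I$. Let $C$ be a clique of $H$ containing $D$, so that $|C|\le m$ and $|C\setminus D|\le\theta m$. Rule (c) and \eqref{eq:qa} give
\[
q_H(D\cup L)\ge\frac13\cdot\frac{2^{(1-\theta)m}}{2^{m+1}}\cdot\frac{2^{-m\eta(\theta)}}{m+1}\cdot\frac1{s+1}\binom{|R(D)|}{|L|}^{-1}.
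\]
Since (E1) fails, it follows that
\begin{equation}\label{eq:key}
\log_2\binom{|R(D)|}{|L|}\ge\{0.9-\theta-\eta(\theta)\}m-O(\log m).
\end{equation}

\emph{Step 1: every $u\in I$ has degree less than $0.9m$.} Otherwise \eqref{eq:key} is violated with $v=u$, $D=N_G(u)$, $L=\emptyset$ and $\theta=0.1$.

\emph{Step 2: $I$ is independent and $K$ is non-empty.} If $u,w\in I$ are adjacent, then $w$ is simplicial in $G-u$ and lies in at most $2^{0.9m}$ complete sets. So $w$ is light in $G-u$, and $N_G(u)$ satisfies (E3), a contradiction. If $K$ were empty, $G$ would have no edges. Then $s=n$ and $m=\log_2(n+1)$, contrary to \eqref{eq:s}.

\emph{Step 3: simplicial vertices of $G[K]$.} Let $w$ be such a vertex, and put $D_w=N_G(w)\cap K$ and $L_w=N_G(w)\cap I$. Let $R_w$ be $R(D_w)$ computed in $G-w$. The set $D_w$ is complete, so $L_w\ne\emptyset$ because $w\notin I$. The neighbours of any $u\in L_w$ form a complete subset of $K$ containing $w$. Hence $L_w\subseteq R_w$.

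Fix $u\in L_w$. In $G-u$, the vertex $w$ is simplicial if $L_w=\{u\}$, and otherwise is adjacent to a simplicial vertex. Since $N_G(u)$ fails (E3), $w$ lies in more than $2^{m-1}/m^5$ complete sets. By Step 1, it lies in at most $2^{|D_w|}+s2^{0.9m}$. This gives the first of the following bounds, and \eqref{eq:key} with $\theta=6m^{-1}\log_2m$ then gives the second:
\begin{equation}\label{eq:w}
|D_w|\ge m-6\log_2m,\qquad \binom{|R_w|}{|L_w|}\ge2^{0.89m}.
\end{equation}

\emph{Step 4: $K$ is complete.} Otherwise $G[K]$ has non-adjacent simplicial vertices $w$ and $w'$, named so that $l=|L_w|\le|L_{w'}|$. The vertices of $L_{w'}$ are adjacent to $w'\notin D_w\cup\{w\}$, so $R_w\subseteq I\setminus L_{w'}$. The sum $\sum_j\binom{s-j}{j}$ is a Fibonacci number, and therefore
\[
\binom{|R_w|}{|L_w|}\le\binom{s-l}{l}\le\left(\frac{1+\sqrt5}{2}\right)^{s}\le2^{0.7s}\le2^{0.84m+1}.
\]
This contradicts \eqref{eq:w}.

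\emph{Step 5: $G$ is good.} Now \eqref{eq:w} holds for every $w\in K$. Thus $m-6\log_2m\le|K|\le m$, and $n=|K|+s\le2.2m+1$ gives $m\ge0.45n$. By Step 1, each vertex of $I$ has at least $0.1m-6\log_2m\ge n/25$ non-neighbours in $K$. If some $w\in K$ had $|L_w|\le0.1m$, then, since $|R_w|\le1.25m$, the binomial coefficient in \eqref{eq:w} would be at most $2^{1.25m\eta(0.1)}<2^{0.6m}$. So each vertex of $K$ has at least $0.1m\ge n/25$ neighbours in $I$.
\end{proof}

\begin{lemma}\label{lem:escape}
For every real function $f$ on $\D$,
\[
\sum_{G\text{ not good}}f(G)^2\le24n\ip{f}{(1-P)f}+o(1)\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $v$ and $H$, write $m=m(H)$, $s=s(H)$ and $r(H)=m+s$, and let $\A$ be the family of exceptional sets. At most $2^{0.9m}$ sets satisfy (E1), because $q_H$ is a probability distribution. We define a second family $\B=\B(H)$ in two cases.

If $s>1.2m$, let $\B$ be the family of $2^s$ sets produced by rule (b). Then $|\A|/|\B|\le2^{m+1-s}\le2^{1-s/6}$.

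If $s\le1.2m$, let $\B$ be the family of $2^m$ complete sets. There are at most $sm$ light vertices, since a simplicial vertex and its neighbours form a complete set. So $|\A|/|\B|\le2^{-0.1m}+1.2m^{-3}$.

In both cases $|\A|/|\B|\le r(H)^{-2}$ for large $n$, and $q_H(N)\ge1/(6|\B|)$ for all $N\in\A\cup\B$, by \eqref{eq:qa} and rule (b). Apply $a^2\le2(a-b)^2+2b^2$ and average over $\B$, to obtain
\[
\sum_{N\in\A}f(H^N)^2\le\frac2{|\B|}\sum_{N\in\A}\sum_{N'\in\B}\{f(H^N)-f(H^{N'})\}^2+\frac{2}{r(H)^2}\sum_{N'\in\B}f(H^{N'})^2 .
\]
Now sum over $v$ and $H$. By Lemma \ref{lem:structure}, every graph that is not good appears on the left. By \eqref{eq:dir}, the first terms on the right total at most $24n\ip f{(1-P)f}$. The second terms total $2\sum_G\Lambda(G)f(G)^2$, where
\[
\Lambda(G)=\sum_{v:\,N_G(v)\in\B(G-v)}r(G-v)^{-2}.
\]

It remains to bound $\Lambda(G)$. Let $T_1$ be the set of simplicial vertices of $G$, and $T_2$ the set of vertices $v$ adjacent to all non-simplicial vertices of $G-v$. Every $v$ in the sum belongs to $T_1\cup T_2$. List each of these sets according to a perfect ordering of $G$.

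If $v$ is the $i$th member of $T_1$, the earlier members are simplicial in $G-v$. If $v$ is the $i$th member of $T_2$, then at most $m(G-v)$ earlier members are adjacent to $v$, and the others are simplicial in $G-v$. Either way, $r(G-v)\ge i-1$. Since also $r(G-v)\ge\log_2n$,
\[
\Lambda(G)\le2\sum_{i\ge1}\{\max(i-1,\log_2n)\}^{-2}=O(1/\log n).\qedhere
\]
\end{proof}

\subsubsection*{An auxiliary chain on split graphs}

Let $\Omega$ be the set of pairs $(K,G)$ in which $K$ is complete and $I=V\setminus K$ is independent in $G$. Define a chain $Q$ on $\Omega$ as follows. Choose $v$ uniformly, and then choose uniformly among the $2^{|K\setminus\{v\}|}+2^{|I\setminus\{v\}|}$ pairs having the current values of $K\setminus\{v\}$ and $G-v$. The matrix $Q$ is an average of orthogonal projections, so it is symmetric and non-negative definite.

It is convenient to generate this chain in another way. Give $K$ the law $\nu(K)\propto2^{|K|(n-|K|)}$, and attach an independent fair bit to every pair of vertices. The bits on pairs between $K$ and $I$ specify the edges there, and the resulting element of $\Omega$ is uniform. At each step, redraw the membership of $v$ in $K$ from its conditional law under $\nu$, and independently redraw all bits on pairs containing $v$. The induced chain on $\Omega$ is $Q$.

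Put $a_k=\nu(|K|=k)$. Then
\begin{equation}\label{eq:ak}
a_k=a_{n-k},\qquad \frac{a_{k+1}}{a_k}=\frac{n-k}{k+1}\,2^{n-2k-1},
\end{equation}
and this ratio is at most $1/2$ for $k\ge n/2$.

\begin{lemma}\label{lem:Q}
The relaxation time of $Q$ is at most $16n$.
\end{lemma}

\begin{proof}
It is enough to treat the chain with all the bits included. Code the bits as $\pm1$, and for a set $F$ of pairs let $\chi_F$ be the product of their bits. For different $F$, the spaces of functions $h(K)\chi_F$ are orthogonal and invariant, and together they span all functions. If $F\ne\emptyset$, the updates at two or more vertices annihilate the space, so the eigenvalues there are at most $1-2/n$.

There remain the functions $h(K)$, for which $n$ times the Dirichlet form is
\[
\mathcal E=\sum_{K}\sum_{K'}\frac{\nu(K)\nu(K')}{\nu(K)+\nu(K')}\{h(K)-h(K')\}^2,
\]
where $K'$ runs over the sets formed by adding one vertex to $K$. We decompose by the value of $|K|$, in the manner of Jerrum et al.\ (2004). Let $h_k$ and $\sigma_k^2$ be the mean and variance of $h$ over sets of size $k$, and put $b_k=\min(a_k,a_{k+1})$, with $b_{-1}=b_n=0$.

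For $0<k<n$, the walk on $k$-sets that exchanges a random member with a random non-member has second eigenvalue $1-n/\{k(n-k)\}$ (Diaconis and Shahshahani, 1987). So the walk that adds a random vertex and then deletes a random vertex has second eigenvalue $1-n/\{(k+1)(n-k)\}\le1-2/n$. This eigenvalue is the squared maximal correlation of a uniformly random pair $K\subset K'$ of sizes $k$ and $k+1$. The covariance of $h(K)$ and $h(K')$ is therefore at most $(1-1/n)\sigma_k\sigma_{k+1}$, a bound that is trivial for $k=0$. Hence the mean of $\{h(K)-h(K')\}^2$ over such pairs is at least $(h_k-h_{k+1})^2+(\sigma_k^2+\sigma_{k+1}^2)/n$.

The sum of $\min\{\nu(K),\nu(K')\}$ over these pairs is $b_k\max(n-k,k+1)\ge nb_k/2$. Thus
\[
\mathcal E\ge\frac14\sum_{k=0}^{n-1}b_k\{n(h_k-h_{k+1})^2+\sigma_k^2+\sigma_{k+1}^2\}.
\]

Let $k_0=\lfloor n/2\rfloor$. By \eqref{eq:ak}, we have $a_k\le4\max(b_{k-1},b_k)$ for all $k$. Moreover $\sum_{k>j}a_k\le2b_j$ for $j\ge k_0$, and $\sum_{k\le j}a_k\le2b_j$ for $j<k_0$. Writing $h_k-h_{k_0}$ as a telescoping sum and using the Cauchy--Schwarz inequality,
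\begin{align*}
\operatorname{var}_\nu(h)&\le\sum_ka_k\{\sigma_k^2+(h_k-h_{k_0})^2\}\\
&\le\sum_{k=0}^{n-1}b_k\{4\sigma_k^2+4\sigma_{k+1}^2+2n(h_k-h_{k+1})^2\}\le16\,\mathcal E .\qedhere
\end{align*}
\end{proof}

\subsubsection*{Comparison with the sampler}

We identify a $t$-split graph with its unique pair in $\Omega$. A function supported on the good graphs is then also a function on $\Omega$, equal to zero elsewhere.

We shall use the bounded differences inequality (McDiarmid, 1989). If a function of $t$ independent variables changes by at most one when any one variable is changed, then it differs from its mean by more than $a$ with probability at most $2\exp(-2a^2/t)$.

\begin{lemma}\label{lem:compare}
There is a symmetric transition matrix $\widetilde P$ on $\D$ such that
\begin{enumerate}
\item[(i)] $\ip f{(1-\widetilde P)f}\le12\ip f{(1-P)f}$ for all $f$;
\item[(ii)] $|\ip g{\widetilde P^{16n}g}-\ip g{Q^{16n}g}|\le o(1)\|g\|^2$ for all $g$ supported on the good graphs.
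\end{enumerate}
\end{lemma}

\begin{proof}
If $H$ is $(\sqrt n-1)$-split, with parts $K$ and $I$, let $\F(H)$ be the family of sets $N$ with $N\subseteq K$ or $N\supseteq K$. For other $H$, let $\F(H)$ be empty. The chain $\widetilde P$ chooses $v$ uniformly. If $N_G(v)\in\F(G-v)$, it replaces this set by a uniformly random member of $\F(G-v)$, and otherwise it does nothing.

When $\F(H)$ is non-empty, $s(H)=|I|$ and $2^{m(H)}\le2^{|K|}(1+n2^{1-\sqrt n})\le2^{|K|+1}$. By \eqref{eq:qa} and rule (b), $q_H(N)\ge1/(12|\F(H)|)$ for every $N\in\F(H)$. With \eqref{eq:dir}, this proves (i).

For (ii), run $Q$ for $16n$ steps from a good graph. We first show that, with probability $1-o(1)$, every graph visited is $\sqrt n$-split. Put $\delta=e^{-17}/50$. For each vertex, the expected number of its initial witnesses that are never selected is at least $(n/25)(1-1/n)^{16n}\ge2\delta n$. By the bounded differences inequality, with probability $1-o(1)$ this number is at least $\delta n$ for every vertex. In that event both parts have at least $\delta n$ members throughout, and a vertex that has not yet been selected retains at least $\delta n$ witnesses.

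Now condition on such a sequence of selections, and on the successive sets $K$, which evolve independently of the bits. At any fixed time, the bits at a vertex that has already been selected are independent and fair. Its number of witnesses is therefore binomial, with at least $\delta n$ trials and success probability $1/2$, and is below $\sqrt n$ with exponentially small probability. A union bound over vertices and times proves the assertion.

Suppose $Q$ and $\widetilde P$ are at the same $\sqrt n$-split graph and select the same $v$. Then $H=G-v$ is $(\sqrt n-1)$-split, and both chains draw the new neighbourhood from $\F(H)$. The only difference is that $Q$ gives double weight to the complete part of $H$. The draws can thus be coupled to agree except with probability $2/|\F(H)|\le2^{2-\sqrt n}$. So, with probability $1-o(1)$, the two chains are at the same $\sqrt n$-split graph after $16n$ steps.

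It follows that the difference of $\widetilde P^{16n}$ and $Q^{16n}$, restricted to good rows and columns, has absolute row sums $o(1)$. This matrix is symmetric, so its operator norm is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Suppose that $P$ has an eigenvector $f$, with $\sum_Gf(G)=0$ and $\|f\|=1$, whose eigenvalue exceeds $1-1/(1000n)$. Let $g$ equal $f$ on the good graphs and zero elsewhere. Lemma \ref{lem:escape} gives $\|f-g\|^2\le0.024+o(1)$, so $\|f-g\|\le0.16$.

Since $1-\lambda^t\le t(1-\lambda)$ for $|\lambda|\le1$, Lemma \ref{lem:compare}(i) gives $\ip f{\widetilde P^{16n}f}\ge1-16\times12/1000=0.808$. Therefore
\begin{equation}\label{eq:low}
\ip g{\widetilde P^{16n}g}\ge0.808-2\|f-g\|\ge0.48 .
\end{equation}

Let $\beta$ be the number of graphs that are not good. Lemma \ref{lem:escape}, applied to a constant function, gives $\beta=o(|\D|)$, and $|\Omega|\ge|\D|-\beta$. As $f$ sums to zero, $(\sum g)^2\le\beta$ by the Cauchy--Schwarz inequality. So Lemma \ref{lem:Q} gives
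\[
\ip g{Q^{16n}g}\le\frac{\beta}{|\Omega|}+\Bigl(1-\frac1{16n}\Bigr)^{16n}\le e^{-1}+o(1).
\]
This contradicts \eqref{eq:low} and Lemma \ref{lem:compare}(ii). Hence the relaxation time of $P$ is at most $1000n$.

For fixed $v$ and $H$, the matrix with entries $\min\{q_H(N),q_H(N')\}$ is non-negative definite, and the Metropolis update adds a non-negative diagonal matrix to it. The Gibbs update is the projection onto constants, which the Metropolis update fixes. Thus both samplers are non-negative definite, and $P$ dominates the Gibbs matrix as a quadratic form. The bound $1000n$ therefore holds for the Gibbs sampler too.

For the lower bound, let $f$ be the centred indicator of the edge $\{1,2\}$. Only the updates at $1$ and $2$ can change $f$, and they are non-negative definite. So, for either sampler, the Dirichlet form of $f$ is at most $(2/n)\|f\|^2$.

Finally, a reversible chain with non-negative eigenvalues and relaxation time $\tau$ has mixing time at most $\lceil\tau\log(4/\min\pi)\rceil$ (Levin and Peres, 2017, Chapter 12). Since $|\D|\le2^{n(n-1)/2}$, this is at most $1000n^3$.
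\end{proof}

\subsection*{Appendix 4: Proof of slow mixing}

We use the following result of Bender et al.\ (1985). There is a constant $\alpha<1$ such that, for large $n$, the proportion of graphs in $\D$ that are not split is at most $\alpha^n$.

\begin{proof}[Proof of Theorem \ref{th:slow}]
Call a graph \emph{typical} if it is $2$-split and its complete part $K$ consists exactly of the vertices of degree greater than $n/2$.

Choose a pair uniformly from $\Omega$. By \eqref{eq:ak}, we have $0.45n\le|K|\le0.55n$ except with exponentially small probability. Given such a $K$, the edges between $K$ and $I$ are independent and fair. Vertices of $I$ have mean degree at most $0.275n$, and vertices of $K$ have mean degree at least $0.725n-1$. By the bounded differences inequality, the graph is typical except with exponentially small probability. Every split graph arises from at least one pair, and every typical graph from exactly one. Hence, for some $c_1>0$, the proportion of $\D$ that is not typical is at most $e^{-c_1n}$.

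Suppose that a clique-bounded step joins typical graphs $G\subseteq G'$, with parts $(K,I)$ and $(K',I')$. Comparing degrees gives $K\subseteq K'$, so $I'\subseteq I$. A vertex $x\in K'\setminus K$ would have two neighbours in $I'$ in the graph $G'$. Both are joined to $x$ by new edges, since $I$ is independent in $G$. These two neighbours then lie in a complete set of $G'$, contradicting the independence of $I'$. So $K=K'$.

Let $T$ be the event that the graph is typical and $1\in K$. Its stationary probability tends to $1/2$, because $\nu$ is invariant under taking complements. We have shown that the chain can leave $T$ only by entering a graph that is not typical. Start it from its invariant distribution conditioned on $T$. At each time, the probability that the graph is not typical is at most $3e^{-c_1n}$. After $t$ steps the chain is therefore in $T$ with probability at least $1-3te^{-c_1n}$, and so the mixing time is at least $e^{c_1n}/20$.

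In the reversible case, the indicator of $T$ has Dirichlet form at most $e^{-c_1n}$ and variance tending to $1/4$, so the relaxation time is at least $e^{c_1n}/5$. Take $c=c_1/2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. {\em Biometrika}, {\bf 70}, 567--78.
\item Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. {\em Electronic Communications in Probability}, {\bf 13}, 60--6.
\item Bender, E. A., Richmond, L. B. and Wormald, N. C. (1985). Almost all chordal graphs split. {\em Journal of the Australian Mathematical Society, Series A}, {\bf 38}, 214--21.
\item Berry, A., Heggernes, P. and Villanger, Y. (2006). A vertex incremental approach for maintaining chordality. {\em Discrete Mathematics}, {\bf 306}, 318--36.
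\item Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. {\em The Annals of Statistics}, {\bf 43}, 1647--81.
\item Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. {\em SIAM Journal on Mathematical Analysis}, {\bf 18}, 208--18.
\item Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.
\item Farber, M. and Jamison, R. E. (1986). Convexity in graphs and hypergraphs. {\em SIAM Journal on Algebraic and Discrete Methods}, {\bf 7}, 433--44.
\item Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. {\em Biometrika}, {\bf 76}, 539--55.
\item Giudici, P. and Green, P. J. (1999). Decomposable graphical Gaussian model determination. {\em Biometrika}, {\bf 86}, 785--801.
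\item Green, P. J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. {\em Biometrika}, {\bf 100}, 91--110. Propositions are cited from arXiv:1104.4079.
\item H\'ebert-Johnson, \'U., Lokshtanov, D. and Vigoda, E. (2023). Counting and sampling labeled chordal graphs in polynomial time. arXiv:2308.09703.
\item Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004). Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. {\em The Annals of Applied Probability}, {\bf 14}, 1741--65.
\item Kijima, S., Kiyomi, M., Okamoto, Y. and Uno, T. (2010). On listing, sampling, and counting the chordal graphs with edge constraints. {\em Theoretical Computer Science}, {\bf 411}, 2591--601.
\item Lauritzen, S. L. (1996). {\em Graphical Models}. Clarendon Press, Oxford.
\item Lekkerkerker, C. G. and Boland, J. C. (1962). Representation of a finite graph by a set of intervals on the real line. {\em Fundamenta Mathematicae}, {\bf 51}, 45--64.
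\item Levin, D. A. and Peres, Y. (2017). {\em Markov Chains and Mixing Times}, 2nd edition. American Mathematical Society, Providence.
\item McDiarmid, C. (1989). On the method of bounded differences. In {\em Surveys in Combinatorics, 1989}, 148--88. Cambridge University Press.
\item Olsson, J., Pavlenko, T. and Rios, F. L. (2022). Sequential sampling of junction trees for decomposable graphs. {\em Statistics and Computing}, {\bf 32}. arXiv:1806.00584.
\item Sun, W. and Bez\'akov\'a, I. (2020). Sampling random chordal graphs by MCMC (student abstract). {\em Proceedings of the AAAI Conference on Artificial Intelligence}, {\bf 34}(10).
\item Thomas, A. (2023). Implementing a Metropolis sampler on decomposable graphs using a variety of ways to represent the graph. arXiv:2310.10774.
\item Thomas, A. and Green, P. J. (2009). Enumerating the junction trees of a decomposable graph. {\em Journal of Computational and Graphical Statistics}, {\bf 18}, 930--40.
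\end{list}

\end{document}
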